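\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tO}{\widetilde O}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Stochastic Neural Networks with Infinite Width\\ Learn the Conditional Distribution}
\author{Claude}
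\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinitely wide stochastic network that minimizes the squared error is known to have no predictive variance on its training set. We prove that the continuous ranked probability score (CRPS) removes this collapse, and that stochastic gradient descent finds the right solution although the objective is not convex. An infinitely wide deep ReLU network with noise at its input, trained on the CRPS with a vanishing amount of smoothing, converges almost surely to the true conditional distribution of a scalar label. This holds for the last iterate, on test inputs, from any H\"older initial function, and with one label per input. The inputs need a density with bounded support, and the labels need only a finite mean. For vector labels with bounded conditional densities, we prove the same for a multivariate version of the CRPS, in any dimension.
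\end{abstract}

\section{Introduction}
A stochastic neural network maps an input $x$ and a random vector $z$ to an output $f(x,z)$. Resampling $z$ gives a predictive distribution, and one would like training to make it equal to the conditional distribution of the label. Ziyin et al.~\cite{ziyin} proved that this fails for the squared error: at a global minimum, the predictive variance on the training set vanishes as the width grows. They left three questions. Is there a loss under which the predictive variance matches that of the data? What happens on test inputs? What happens if training does not reach a global minimum?

Proper scoring rules are a natural answer to the first question, because their population minimizer is the true conditional distribution. This does not yet say what training produces. The expected score is not convex in $f$, even as a function on $L^2$, and it has many bad stationary points. For the CRPS with atomless labels, the deterministic network that outputs the conditional median is one of them. So is every network that puts mass $1/n$ on each of the conditional quantiles of level $\frac1{2n},\frac3{2n},\dots,\frac{2n-1}{2n}$. The usual convergence theory for wide networks needs convexity or a similar property in function space, and does not apply.

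In this work, we prove that stochastic gradient descent (SGD) avoids all of these points. For scalar labels, the population CRPS of an infinitely wide network converges almost surely to its smallest possible value, whatever the conditional distribution is (Theorem~\ref{thm:scalar}). Predictive variances and prediction intervals then become correct on test inputs (Corollary~\ref{cor:calib}). For vector labels, the same holds for the whole joint distribution under the Coulomb score (Theorem~\ref{thm:vector}). Sufficiently wide finite networks inherit both results (Corollary~\ref{cor:finite}).

\section{Related Works}
The CRPS and other kernel scores are reviewed in \cite{gneiting}. They are used to train stochastic networks in DISCO nets \cite{bouchacourt}, in engression \cite{shen}, and in ensemble weather models \cite{lang,alet}. The statistical theory of these methods concerns minimizers of the score \cite{shen}, and bounds their approximation, estimation and Monte Carlo errors \cite{chen}. A scalar conditional distribution can also be estimated by local averaging \cite{stone} or by quantile regression \cite{dabney}. The latter is convex in $f$ because each noise value is assigned a quantile level in advance. A network trained on a scoring rule has to find this assignment itself.

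For the optimization of generative networks, there are guarantees of convergence to a stationary point \cite{sanjabi}, global guarantees for one-layer generators \cite{lei}, and a landscape result for infinitely wide generators facing a finite discriminator \cite{no}. Yang \cite{hyang} identifies partially collapsed generators as the saddle points of a one-dimensional transport loss. Another line of work moves the samples directly, with no network \cite{arbel,boufadene}. The Coulomb kernel, and the observation that it has no spurious equilibria with a density, come from \cite{unterthiner,boufadene}. To our knowledge, no earlier result shows that gradient training on a sample-based scoring rule learns a general conditional distribution with a deep network.

We work in the neural tangent kernel limit \cite{jacot,gyang} and use the spectrum of this kernel \cite{bietti}. Several steps of our proof adapt known ideas. Taking the trace of a second-order condition to exclude concentration is used for interaction energies in \cite{balague}. Our escape from saddle points follows \cite{pemantle,daneshmand,jin}. The product of the gradient norm and the norm of the iterate is the quantity in Cerami's compactness condition \cite{cerami}, and Lemma~\ref{lem:slow} uses a version of Marchaud's inequality \cite{devore}. The main new step is to show that the network never oscillates on a finer scale than SGD is able to correct.

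\section{Main Result}
We first describe the model and the training rule, and then state the two theorems. All proofs not given in this section are in Appendix~\ref{app}.

\subsection{Problem Setting}
A stochastic network is a function $f$ of $w=(x,z)\in\R^D$ with values in $\R^d$. The input $x$ has law $\mu$. The noise $z$ is independent of the data, and both $x$ and $z$ have dimension at least one. The label $y$ has conditional law $P_x$.

\begin{assumption}\label{as:data}
(\textit{Inputs and noise.}) The laws of $x$ and $z$ have bounded support. The law of $x$ has a density, and the law of $z$ has a bounded density.
\end{assumption}

We make no assumption on how $P_x$ depends on $x$. Let $\Omega$ be an open ball containing the support of $w$. An infinitely wide network enters the analysis through its tangent kernel.

\begin{assumption}\label{as:kernel}
(\textit{Sobolev tangent kernel.}) The kernel $K$ is continuous on $\overline\Omega\times\overline\Omega$. For some $s>D/2$, its reproducing kernel Hilbert space is the Sobolev space $H^s(\Omega)$, with an equivalent norm.
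\end{assumption}

The main example is the fully connected ReLU network with $l_0$ hidden layers of width $m$. With $\hat w=(w,1)$, it is
\begin{equation}\label{eq:net}
a^1=W_1\hat w,\qquad o^l=\sqrt{2/m}\,\max(a^l,0),\qquad a^{l+1}=W_{l+1}o^l,\qquad f(w)=a^{l_0+1}.
\end{equation}
All weights are initialized as independent standard Gaussians. As $m\to\infty$, the initial outputs at finitely many inputs converge in law to those of a Gaussian process, and the tangent kernel converges in probability to $K\cdot I_d$ for a deterministic kernel $K$ \cite{jacot,gyang}.

\begin{proposition}\label{prop:relu}
For every $l_0\ge2$, the limiting tangent kernel of \eqref{eq:net} satisfies Assumption~\ref{as:kernel} with $s=(D+1)/2$.
\end{proposition}
\textit{Proof}. By homogeneity, $K(w,w')=|\hat w||\hat w'|\,\kappa(\hat w\cdot\hat w'/|\hat w||\hat w'|)$, where $\kappa$ is a power series with nonnegative coefficients. By \cite[Corollary~3]{bietti}, the eigenvalue of $\kappa$ on spherical harmonics of degree $j$ on $\mathbb S^D$ is of exact order $j^{-(D+1)}$ as $j\to\infty$. Hence $\kappa$ has infinitely many positive coefficients of each parity. The monomial $t^n$ has a positive eigenvalue at every degree $j\le n$ of the same parity, so all eigenvalues of $\kappa$ are positive. Its Hilbert space is therefore $H^{(D+1)/2}(\mathbb S^D)$. The claim follows because $w\mapsto\hat w/|\hat w|$ is a smooth chart and $|\hat w|$ is smooth and positive. $\square$

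\begin{definition}\label{def:sgd}
(\textit{SGD at infinite width.}) Let $\ell_k(a,a',y)$ be a loss that takes two outputs and a label, and let $f_1$ be a H\"older continuous function on $\overline\Omega$. At step $k$, draw a fresh example $(x,y)$ and two independent noise vectors $z,z'$. With $w=(x,z)$ and $w'=(x,z')$, set
\begin{equation}\label{eq:sgd}
f_{k+1}=f_k-\eta_k\big[K(\cdot,w)\,\partial_a\ell_k+K(\cdot,w')\,\partial_{a'}\ell_k\big],
\end{equation}
where the derivatives are evaluated at $(f_k(w),f_k(w'),y)$.
\end{definition}

We use the following step sizes and smoothing parameters, none of which depends on the data:
\begin{equation}\label{eq:schedule}
\eta_k=\eta_1k^{-\beta},\qquad \tau_k=\frac1{\log(k+15)},\qquad \alpha_k=\frac1{\log\log(k+15)}.
\end{equation}
Here $\eta_1>0$ and $\beta\in(1/2,2/3)$ are arbitrary.

\textbf{Notation Summary}. The predictive distribution $\nu^f_x$ is the law of $f(x,z)$ for fixed $x$. The distribution function of a law $\nu$ on $\R$ is $F_\nu$. The letter $\xi$ denotes an independent standard Gaussian, and $\gamma_\tau$ is the density of $\sqrt\tau\xi$. The symbol $\E$ averages over fresh inputs, labels and noise with the network held fixed. The symbols $\EE$ and $\PP$, and the words ``almost surely'', refer to the randomness of training.

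\subsection{Convergence with Scalar Labels}
Let $d=1$. The CRPS of a prediction $\nu$ at a label $y$ is $\E|a-y|-\frac12\E|a-a'|$, where $a,a'$ are independent draws from $\nu$. If $y$ has law $P$, the expected CRPS of $\nu$ exceeds that of $P$ by $\int(F_\nu-F_P)^2$ \cite{gneiting}.

\begin{definition}\label{def:crps}
(\textit{CRPS training.}) Let $|t|_\tau=\E|t+\sqrt\tau\xi|$. At step $k$, replace the label $y$ by $y+\sqrt{\alpha_k}\,\xi$ and use the loss
\[
\ell_k(a,a',y)=\tfrac14\big(|a-y|_{\tau_k}+|a'-y|_{\tau_k}-|a-a'|_{\tau_k}\big).
\]
\end{definition}

Without the two smoothing operations, both of which vanish as $k\to\infty$, this is half the usual two-sample estimate of the CRPS.

\begin{theorem}\label{thm:scalar}
Let Assumptions~\ref{as:data} and \ref{as:kernel} hold, and let $\E|y|<\infty$. For every H\"older initial function $f_1$, CRPS training satisfies
\[
\lim_{k\to\infty}\ \E_{x\sim\mu}\int_\R\Big(F_{\nu^{f_k}_x}(t)-F_{P_x}(t)\Big)^2dt=0\qquad\text{almost surely.}
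\]
\end{theorem}

\textit{Proof Sketch}. The full proof is in Sections~\ref{app:setup}--\ref{app:scalar}. The loss converges almost surely, so it suffices to find one subsequence along which it tends to its minimum.

The first obstacle is collapse. If the predictive distribution is much more concentrated than the smoothed labels, the loss has a direction of negative curvature. The sampling noise of SGD always has a component in this direction, so such steps are rare.

The second obstacle is oscillation. Let $t=k\eta_k$, which is of the order of the elapsed time. The gradient in the kernel norm is small, but this controls the gradient in $L^2$ only at frequencies below about $t^{1/(2s)}$. The iterates need not have a convergent subsequence, so the error could hide at higher frequencies. However, the network has moved by only $O(\sqrt t)$ in $H^s$. We show that it is then nearly constant over distances below $t^{-1/(2s)}$, with high probability over $w$. The two scales match.

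Together, these facts show that the rank of $f_k(x,z)$ within its own predictive distribution varies slowly in $(x,z)$. The perturbation that moves each output to the true quantile of the same rank can then be approximated in the kernel space, and the derivative of the loss along it tends to zero. The CRPS is convex along this perturbation, which proves the theorem. $\square$

\begin{remark}
The labels may be continuous, discrete, multimodal or noiseless, and the initial network may be deterministic. The proofs use only that the stochastic gradient is unbiased, is bounded, and has the second moment given by Lemma~\ref{lem:noise}. They therefore also cover minibatches of any fixed size. By Jensen's inequality, they cover the exact absolute value too, if independent $\mathcal N(0,\tau_k/2)$ noise is first added to $a$, $a'$ and the label.
\end{remark}

\subsection{Application to Uncertainty Estimates}
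\begin{corollary}\label{cor:calib}
In the setting of Theorem~\ref{thm:scalar}, the following hold almost surely.
\begin{enumerate}
\item[(a)] If $|y|\le M$ and $\bar f_k$ is $f_k$ clipped to $[-M,M]$, then $\E_x\big|\Var_z[\bar f_k(x,z)]-\Var[y\mid x]\big|\to0$.
\item[(b)] If the laws $P_x$ have no atoms, then $\E_x\sup_I|\nu_x^{f_k}(I)-P_x(I)|\to0$, where $I$ ranges over all intervals.
\end{enumerate}
\end{corollary}
\textit{Proof}. In (a), the first two moments are, up to constants, integrals of the distribution function against bounded weights on $[-M,M]$. For (b), every subsequence has a further subsequence along which the distribution functions converge in $L^2$ for almost every $x$. They are monotone and the limit is continuous, so they converge uniformly. Dominated convergence finishes the proof. $\square$

Part (a) answers the three questions of \cite{ziyin} for this model: the trained network has the right variance on test inputs, with no assumption that training finds a minimizer. Part (b) says that its prediction intervals have the right coverage conditionally on the input.

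\subsection{Convergence with Vector Labels}
Applying the CRPS to each coordinate determines only the marginals. To learn a joint distribution, we use the fact that the CRPS kernel $-|a|/2$ is the Green function of the Laplacian on the line. Bounded labels can be rescaled to lie in $[1/4,3/4]^d$. We regard them as points of the torus $\T^d=\R^d/\mathbb Z^d$ and read the output of the network modulo $1$.

\begin{definition}\label{def:coulomb}
(\textit{Coulomb training.}) Let
\[
G_\tau(a)=\sum_{n\in\mathbb Z^d\setminus\{0\}}\frac{e^{-2\pi^2\tau|n|^2}}{4\pi^2|n|^2}\cos(2\pi n\cdot a),\qquad U(a)=\sqrt{1+|a|^2}.
\]
At step $k$, use the unmodified label and the loss
\[
\ell_k(a,a',y)=\tfrac12\big[G_{\tau_k}(a-a')-G_{\tau_k}(a-y)-G_{\tau_k}(a'-y)\big]+\tfrac{\alpha_k}2\big[U(a)+U(a')\big].
\]
\end{definition}

The last term is a vanishing penalty that keeps the unreduced outputs from growing quickly.

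\begin{theorem}\label{thm:vector}
Let Assumptions~\ref{as:data} and \ref{as:kernel} hold. Suppose that each $P_x$ has a density $p_x$ on $\T^d$ with $\|p_x\|_2\le B$, for some constant $B$. For every H\"older initial function $f_1$, Coulomb training satisfies
\[
\lim_{k\to\infty}\ \E_{x\sim\mu}\,\mathcal W_1\big(\nu^{f_k}_x,P_x\big)=0\qquad\text{almost surely,}
\]
where $\mathcal W_1$ is the Wasserstein distance on $\T^d$.
\end{theorem}

\begin{remark}
The network produces the whole vector in one forward pass, and no discriminator is trained. The noise may have a smaller dimension than the label. The densities need not be smooth or bounded below. Any bounded label distribution satisfies the hypothesis after an arbitrarily small, fixed amount of Gaussian noise is added to it.
\end{remark}

Both theorems carry over to finite networks. Let $\operatorname{dist}$ be the L\'evy distance in the scalar case and $\mathcal W_1$ in the vector case.

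\begin{corollary}\label{cor:finite}
Let the data and the loss be as in Theorem~\ref{thm:scalar} or Theorem~\ref{thm:vector}. Let $f_{k,m}$ be the $k$-th iterate when all weights of the network \eqref{eq:net}, with $l_0\ge2$, are trained by SGD with step sizes $\eta_k$. Then
\[
\lim_{k\to\infty}\lim_{m\to\infty}\EE\,\E_x\operatorname{dist}\big(\nu_x^{f_{k,m}},P_x\big)=0.
\]
\end{corollary}

\section{Discussion}
We showed that an infinitely wide stochastic network, trained by SGD on a suitable scoring rule, learns the conditional distribution of its labels. The collapse found in \cite{ziyin} can thus be avoided by changing the loss, and the nonconvexity of the new loss does not trap SGD.

There are four main limitations. First, the theorems are asymptotic, and the proof gives no useful rate even for smooth data. Second, they concern the kernel regime, with noise of fixed dimension entering at the input, so they do not cover feature learning or dropout. Third, the proof needs the smoothing in \eqref{eq:schedule} to vanish slowly, and we do not know whether it can be omitted. Fourth, for vector labels we treat the Coulomb score. We make no claim about the energy score, which is more common in practice.

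\clearpage
\appendix
\section{Proofs}\label{app}

\subsection{Common Setup}\label{app:setup}
We treat the two theorems together until Section~\ref{app:scalar}.
\begin{itemize}
\item In the \emph{scalar case}, let $G(a)=-|a|/2$, $p_{k,x}=P_x*\gamma_{\alpha_k}$, $B_k=\alpha_k^{-1/4}$ and $\lambda_k=0$.
\item In the \emph{vector case}, let $G=G_0$ be the Green function of the torus, $p_{k,x}=p_x$, $B_k=B$ and $\lambda_k=\alpha_k$. Here $\gamma_\tau$ is periodized.
\end{itemize}
In both cases $G_\tau=G*\gamma_\tau$ and $\partial_\tau G_\tau=\frac12\Delta G_\tau$. The function $-\Delta G_\tau$ equals $\gamma_\tau$ on the line and $\gamma_\tau-1$ on the torus. The label used at step $k$ has density $p_{k,x}$, with $\|p_{k,x}\|_2\le B_k$. The loss is that of Definition~\ref{def:coulomb} with penalty weight $\lambda_k$.

Let $\cH$ be the space of $\R^d$-valued functions whose coordinates lie in the Hilbert space of $K$. Norms and inner products without a subscript are those of $\cH$, and $\sup|v|\le C\|v\|$. All iterates lie in $f_1+\cH$. For $f$ in this set and a step $k$, write $\nu_x=\nu_x^f$ and define
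\[
\tilde\nu_x=\nu_x*\gamma_{\tau_k/2},\qquad \tilde p_x=p_{k,x}*\gamma_{\tau_k/2},\qquad e_x=\nabla G*(\tilde\nu_x-\tilde p_x),\qquad \tilde f=f(w)+\sqrt{\tau_k/2}\,\xi .
\]
Given $x$, the variable $\tilde f$ has density $\tilde\nu_x$. We have $\operatorname{div}e_x=\tilde p_x-\tilde\nu_x$, and in the scalar case $e_x=F_{\tilde p_x}-F_{\tilde\nu_x}$. We measure the concentration of the predictions by
\[
S_k(f)=\E\|\tilde\nu_x\|_2^2 .
\]
Up to a constant that does not depend on $f$, the expected loss is $L_k(f)=\cE_k(f)+\lambda_k\E U(f)$, where
\begin{equation}\label{eq:energy}
\cE_k(f)=\tfrac12\,\E\iint G_{\tau_k}(a-a')\,(\nu_x-p_{k,x})(da)\,(\nu_x-p_{k,x})(da')=\tfrac12\,\E\|e_x\|_2^2\ge0 .
\end{equation}
For $v\in\cH$, write $f,v$ for the values at $w$ and $f',v'$ for the values at $w'$. With $\tau=\tau_k$, differentiation gives
\begin{align}
\langle\nabla L_k(f),v\rangle&=\E\big[(e_x(\tilde f)+\lambda_k\nabla U(f))\cdot v\big],\label{eq:grad}\\
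\nabla^2L_k(f)[v,v]&=\E\, v^\top\big[\nabla^2G_\tau(f-f')-\nabla^2G_\tau(f-y)+\lambda_k\nabla^2U(f)\big]v-\E\, v^\top\nabla^2G_\tau(f-f')\,v'.\label{eq:hess}
\end{align}
Let $\cF_k$ be the history before step $k$. The update \eqref{eq:sgd} reads $f_{k+1}=f_k-\eta_k\hat g_k$, where $\EE[\hat g_k\mid\cF_k]=g_k:=\nabla L_k(f_k)$.

We write $\tO(b)$ for a quantity bounded in absolute value by $C\log^C(k+15)\,b$ with a deterministic constant $C$. The derivatives of $G_\tau$ of orders one to four are bounded by a constant times a power of $1/\tau$, and those of $U$ are bounded. This gives the following estimates, uniformly in $f$.
\begin{enumerate}
\item[(E1)] The quantities $\|\hat g_k\|$ and $S_k(f)$, and the norm and Lipschitz constant of $\nabla^2L_k$, are $\tO(1)$.
\item[(E2)] For $k\le j\le2k$, the gradient and the Hessian of $L_j-L_k$ have norm $\tO((j-k)/k)$.
\item[(E3)] We have $|\nabla^2L_k(f)[v,v]|\le\tO(1)\,\E|v|^2$.
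\end{enumerate}
Since $K$ is bounded, $\cH$ embeds compactly in $L^2$ of the law of $w$. By (E3), the Hessian is therefore a compact operator on $\cH$.

\subsection{SGD Avoids Collapse}
Call $f$ \emph{collapsed at step $k$} if $S_k(f)>B_k^2+2d+4$.

\begin{lemma}\label{lem:curv}
If $f$ is collapsed at step $k$, then $\nabla^2L_k(f)$ has an eigenvalue $-\Gamma<0$ with $1/\Gamma=\tO(1)$.
\end{lemma}
\textit{Proof}. Let $z_1$ be the first coordinate of the noise. Sum \eqref{eq:hess} over the $2d$ functions $v$ obtained by multiplying a coordinate vector by $\cos(2\pi nz_1)$ or $\sin(2\pi nz_1)$, and average over $n=1,\dots,N$. The result is
\[
\E\int\tilde\nu_x(\tilde p_x-\tilde\nu_x)+\lambda_k\E\Delta U(f)-\E\Big[\Delta G_\tau(f-f')\,\frac1N\sum_{n=1}^N\cos(2\pi n(z_1-z_1'))\Big].
\]
The first term is at most $(B_k^2-S_k(f))/2<-d-2$, and the second is at most $d$. The variable $z_1-z_1'$ has a bounded density modulo $1$. By the orthogonality of the cosines, the third term is $\tO(N^{-1/2})$, so it is at most $1$ for some $N=\tO(1)$. The total is then below $-1$, and one of the test functions has $\nabla^2L_k(f)[v,v]\le-1/(2d)$. By Assumption~\ref{as:kernel}, its norm is at most $CN^{\lceil s\rceil}=\tO(1)$. The Hessian is compact, so the bottom of its spectrum is an eigenvalue. $\square$

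\begin{lemma}\label{lem:noise}
For all large $k$, if $\|v\|=1$ and $\nabla^2L_k(f_k)[v,v]\le-\Gamma<0$, then
\[
\min(\Gamma,\Gamma^2)\le\tO(1)\,\EE\big[\langle\hat g_k,v\rangle^2\mid\cF_k\big].
\]
\end{lemma}
\textit{Proof}. We have $\langle\hat g_k,v\rangle=v\cdot\partial_a\ell_k+v'\cdot\partial_{a'}\ell_k$.

\emph{Scalar case.} Since $G_\tau''=-\gamma_\tau$, formula \eqref{eq:hess} gives $\E[\gamma_\tau(f-f')v^2]\ge\Gamma/2$. After replacing $v$ by $-v$ if necessary, its positive part satisfies $\E[\gamma_\tau(f-f')v_+^2]\ge\Gamma/4$. Partition $\R$ into intervals $I$ of length $\sqrt\tau$, and let $M(x)=\max_I\E[v_+^2\mathbf 1_{f\in I}\mid x]$. For every $a'$, we have $\sum_I\sup_{a\in I}\gamma_\tau(a-a')\le C/\sqrt\tau$. Hence $\E M(x)\ge c\sqrt\tau\,\Gamma$.

Let $\Phi$ be the standard normal distribution function. Then
\[
\partial_a\ell_k=\tfrac12\Big[\Phi\Big(\frac{a-y}{\sqrt\tau}\Big)-\Phi\Big(\frac{a-a'}{\sqrt\tau}\Big)\Big],
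\]
and symmetrically for $a'$. If $|a-a'|\le\sqrt\tau$ and $|a-y|\ge3\sqrt\tau$, both partial derivatives have the sign of $a-y$ and size at least $(\Phi(2)-\Phi(1))/2$. Given $w$ and $w'$, the event $|f-y|<3\sqrt\tau$ has probability at most $B_k(6\sqrt\tau)^{1/2}$. This is below $1/2$ for large $k$, because $\tau_k/\alpha_k\to0$. Restricting to $v,v'>0$ and using that $v$ is bounded, we obtain
\[
\EE\big[\langle\hat g_k,v\rangle^2\mid\cF_k\big]\ge c\,\E\big[v_+^2\,(v'_+)^2\,\mathbf 1_{|f-f'|\le\sqrt\tau}\big]\ge c\,\E M(x)^2\ge c'\tau\Gamma^2 .
\]

\emph{Vector case.} We claim that there is $c_0>0$ such that $\Var_{y\sim p}[u\cdot\nabla G_\tau(a-y)]\ge c_0$ for all small $\tau$, all $a$, all unit vectors $u$, and all densities with $\|p\|_2\le B$. Suppose not. A set of $p$-probability at least $1/2$ has volume at least $1/(4B^2)$. By Chebyshev's inequality, there are then sequences $\tau\to0$ and $u\to u_*$ along which $u\cdot\nabla G_\tau$ is within $o(1)$ of a constant on a set of at least this volume. Since $\nabla G_\tau\to\nabla G$ in $L^1$, the function $u_*\cdot\nabla G$ is constant on a set of positive volume. It is real analytic on the connected set $\T^d\setminus\{0\}$, so it is constant there. This contradicts its Fourier series and proves the claim.

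The part of $\langle\hat g_k,v\rangle$ that depends on $y$ is $-\frac12[\Psi(w,y)+\Psi(w',y)]$, where $\Psi(w,y)=v\cdot\nabla G_\tau(f-y)$. The covariance in $y$ of the two terms, averaged over $z$ and $z'$, equals $\Var_y\E_z\Psi\ge0$. The second moment is therefore at least $\frac12\E\Var_y\Psi\ge\frac12c_0\E|v|^2$. By (E3), $\Gamma\le\tO(1)\E|v|^2$. $\square$

Since $\beta<2/3$, we can fix $\delta>0$ with $\beta(3/2+4\delta)<1$. Since $\beta>1/2$, we have $\delta<1/8$. Put $r_k=\eta_k^{1/4+\delta}$ and $n_k=\lceil\eta_k^{-1-\delta}\rceil$.

\begin{lemma}\label{lem:escape}
For all large $k$, if $f_k$ is collapsed at step $k$, then
\[
\EE\Big[\sum_{j=k}^{k+n_k-1}\eta_j\|g_j\|^2\ \Big|\ \cF_k\Big]\ge\frac{r_k^2}{8n_k\eta_k}.
\]
\end{lemma}
\textit{Proof}. Condition on $\cF_k$ and write $\eta,r,n$ for $\eta_k,r_k,n_k$. For large $k$ we have $n\le k$, so $\eta/2\le\eta_j\le\eta$ for $k\le j\le k+n$. Let $v$ be a unit eigenvector for the eigenvalue $-\Gamma$ of Lemma~\ref{lem:curv}. Let $T$ be the smaller of $k+n$ and the first $j\ge k$ with $\|f_j-f_k\|>r$. Define
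\[
X_j=\langle f_j-f_k,v\rangle-\langle g_k,v\rangle/\Gamma .
\]
Let $k\le j<T$. By (E1) and (E2), $\langle g_j,v\rangle=-\Gamma X_j+\tO(r^2+n/k)$ and $\nabla^2L_j(f_j)[v,v]\le-\Gamma/2$. By Lemma~\ref{lem:noise}, the increment $Y_j=X_{j+1}-X_j=-\eta_j\langle\hat g_j,v\rangle$ then satisfies
\[
\EE[Y_j\mid\cF_j]=\eta_j\big(\Gamma X_j+\tO(r^2+n/k)\big),\qquad \EE[Y_j^2\mid\cF_j]=\eta_j^2\sigma_j^2,\qquad|Y_j|\le\eta_j\sigma_+,
\]
where $\sigma_-\le\sigma_j\le\sigma_+$ for numbers $\sigma_\pm$ with $\sigma_+=\tO(1)$ and $1/\sigma_-=\tO(1)$.

Let $b=\eta\sigma_+^2/\Gamma$ and $\Lambda(X)=\log(X^2+b)$. Then $|\Lambda'|\le b^{-1/2}$ and $|\Lambda'''|\le Cb^{-3/2}$. Taylor's formula gives
\[
\frac{\EE[\Lambda(X_{j+1})-\Lambda(X_j)\mid\cF_j]}{\eta_j}=\frac{2\Gamma X_j^2}{X_j^2+b}+\frac{\eta_j\sigma_j^2(b-X_j^2)}{(X_j^2+b)^2}+\tO\Big(\frac{r^2+n/k}{\sqrt\eta}+\sqrt\eta\Big).
\]
If $X_j^2\ge b$, the first term is at least $\Gamma$ and the second is at least $-\Gamma/2$. If $b/2\le X_j^2\le b$, the first is at least $2\Gamma/3$ and the second is nonnegative. If $X_j^2\le b/2$, the second is at least $\Gamma\sigma_-^2/(9\sigma_+^2)$. By the choice of $\delta$, the error term is bounded by a negative power of $k$. For large $k$, the right side is therefore always at least $\Gamma\sigma_-^2/(18\sigma_+^2)$.

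On the other hand, $|X_T-X_k|\le2r$, so $\Lambda(X_T)-\Lambda(X_k)\le2\log(1+2r/\sqrt b)=\tO(1)$. Optional stopping gives $\EE[T-k]=\tO(1/\eta)\le n/4$. With probability at least $3/4$ we thus have $T<k+n$, and then $\|f_T-f_k\|>r$.

The martingale $\sum_{k\le j<T}\eta_j(\hat g_j-g_j)$ has second moment $\tO(n\eta^2)=o(r^2)$. Its norm is therefore at most $r/2$ with probability at least $3/4$. With probability at least $1/2$ both events hold, and then $\sum_{j=k}^{k+n-1}\eta_j\|g_j\|\ge r/2$. The Cauchy--Schwarz inequality finishes the proof. $\square$

Write $h_k=f_k-f_1$ and $t_k=k\eta_k$.

\begin{lemma}\label{lem:good}
Almost surely, $L_k(f_k)$ converges, $\|h_k\|=O(\sqrt{t_k})$, and there is a subsequence along which $f_k$ is not collapsed at step $k$ and
\begin{equation}\label{eq:good}
t_k\log k\,\|g_k\|^2\to0,\qquad \lambda_k\E U(f_k)\to0,\qquad \E\,\mathbf 1_{|f_k(w)|>1/\alpha_k}\to0 .
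\end{equation}
\end{lemma}
\textit{Proof}. We first bound the increase of \eqref{eq:energy} due to the schedule, in the form $\cE_{k+1}(f_{k+1})\le\cE_k(f_{k+1})+b_k$ with $b_k\ge0$. In the scalar case,
\begin{equation}\label{eq:scalarE}
\cE_k(f)=\E\Big[\tfrac12\iint G_{\tau_k}\,d\nu_x\,d\nu_x-\iint G_{\tau_k+\alpha_k}\,d\nu_x\,dP_x+\tfrac12\iint G_{\tau_k+2\alpha_k}\,dP_x\,dP_x\Big]
\end{equation}
and $|G_\tau-G_{\tau'}|\le|\sqrt\tau-\sqrt{\tau'}|$. The schedules are monotone, so we can take $b_k$ deterministic and summable. In the vector case, the derivative of \eqref{eq:energy} in $\tau$ is $-\frac14\E\|(\nu_x-p_x)*\gamma_{\tau/2}\|_2^2$. We can therefore take
\[
b_k=(\tau_k-\tau_{k+1})\big(S_{k+1}(f_{k+1})+B^2\big).
\]
In both cases, (E1) gives
\begin{equation}\label{eq:descent}
\EE\big[L_{k+1}(f_{k+1})+(\lambda_k-\lambda_{k+1})\E U(f_{k+1})\mid\cF_k\big]\le L_k(f_k)-\eta_k\|g_k\|^2+\EE[b_k\mid\cF_k]+\tO(\eta_k^2).
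\end{equation}
The last term is summable, because $\beta>1/2$.

Since $S_k=\tO(1)$, summing \eqref{eq:descent} bounds $\sum_{j\le4N}\eta_j\EE\|g_j\|^2$ by $C\log^CN$. Let $A_k$ be the event that $f_k$ is collapsed at step $k$. Sum Lemma~\ref{lem:escape} over $N\le k<2N$. Each index $j$ is counted at most $n_{2N}$ times, so for some $c>0$ and all large $N$,
\[
\sum_{N\le k<2N}\PP(A_k)\le C\log^CN\cdot\frac{n_N^2\eta_N}{r_N^2}\le C'\log^CN\cdot N^{\beta(3/2+4\delta)}\le N^{1-c}.
\]
It follows that $\sum_k\tO(1/k)\,\PP(A_k)<\infty$. As $\tau_k-\tau_{k+1}\le1/k$, this shows that $\sum_k\EE b_k<\infty$ in the vector case too.

We now use \eqref{eq:descent} again. A nonnegative process whose conditional expected increments have a summable upper bound converges almost surely \cite{robbins}, so $L_k(f_k)$ converges. Moreover, almost surely,
\begin{equation}\label{eq:sums}
\sum_{k\ge2}\Big[\eta_k\|g_k\|^2+(\lambda_{k-1}-\lambda_k)\E U(f_k)+\frac{\mathbf 1_{A_k}}k\Big]<\infty .
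\end{equation}
The martingale $\sum_j\eta_j(\hat g_j-g_j)$ is bounded in $L^2$, and hence almost surely bounded. Since $\sum_{j\le k}\eta_j=O(t_k)$, the Cauchy--Schwarz inequality and \eqref{eq:sums} give $\|h_k\|=O(\sqrt{t_k})$.

For large $k$, the $k$-th term of \eqref{eq:sums} is at least a positive constant times
\[
\frac{t_k\log k\,\|g_k\|^2+\lambda_k\E U(f_k)+\mathbf 1_{A_k}}{k\log k\log\log k}.
\]
The series $\sum1/(k\log k\log\log k)$ diverges, so the numerator tends to zero along a subsequence.

It remains to check the third limit in \eqref{eq:good}. In the vector case, it follows from the second by Markov's inequality. In the scalar case, let $\tilde y$ have conditional density $\tilde p_x$. For $t\in[M,2M]$ we have $\E e_x(t)\ge\E\mathbf 1_{\tilde f>2M}-\E\mathbf 1_{\tilde y>M}$. Hence
\[
\E\mathbf 1_{\tilde f>2M}\le\E\mathbf 1_{\tilde y>M}+\big(2\cE_k(f_k)/M\big)^{1/2}.
\]
The left tail is treated in the same way. Since $\cE_k(f_k)$ is bounded, the laws of $f_k(w)$ are tight, and $1/\alpha_k\to\infty$. $\square$

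\subsection{The Network Varies Slowly}
From here through Section~\ref{app:vector}, we fix a training run for which Lemma~\ref{lem:good} holds, and take limits along its subsequence unless stated otherwise. Constants may depend on the run. The objects $\nu_x$, $e_x$ and $\tilde f$ are those of $f_k$. Define the length $\varrho_k$ by
\[
\varrho_k^{-s}=\sqrt{t_k}\,(\log k)^{1/4}.
\]
It decays like a power of $k$. Consider a uniformly bounded sequence of measurable functions $\psi_k$ on a fixed neighborhood of the support of $w$. We say that it \emph{varies slowly} if
\[
\sup_{|u|\le\varrho_k}\E|\psi_k(w+u)-\psi_k(w)|\to0 .
\]

\begin{lemma}\label{lem:slow}
\begin{enumerate}
\item[(a)] We have $\sup_{|u|\le\varrho_k}\E\min\big(1,\,|f_k(w+u)-f_k(w)|/\alpha_k\big)\to0$.
\item[(b)] If $\psi_k$ varies slowly, there are $\varphi_k\in\cH$ such that $\sup|\varphi_k|\le\sup|\psi_k|$, $\E|\varphi_k-\psi_k|\to0$ and $\E[e_x(\tilde f)\cdot\varphi_k(w)]\to0$.
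\end{enumerate}
\end{lemma}
\textit{Proof}. (a) Since $f_1$ is H\"older, it suffices to treat $h=h_k$. Extend it to $\R^D$ with $H^s$ norm $O(\sqrt{t_k})$. Fix an integer $q\ge\max(s,2)$, and let $\Delta_u^q$ be the $q$-th forward difference with step $u$. By Plancherel's theorem and the bound $|e^{i\theta}-1|^q\le2^q|\theta|^s$,
\[
\|\Delta_u^qh\|_{L^2(\R^D)}\le C\varrho_k^s\sqrt{t_k}=C(\log k)^{-1/4}.
\]
Let $J=\lceil\alpha_k^{-3}\rceil$, and consider the two conditions
\begin{equation}\label{eq:two}
\max_{0\le j\le qJ}|\Delta_u^qh(w+ju)|\le(qJ)^{-q},\qquad \max_{0\le i<q}|h(w+iJu)|\le2/\alpha_k .
\end{equation}
The first fails on a set of Lebesgue measure at most $CJ^{2q+1}(\log k)^{-1/2}\to0$. Since $w$ has a density, this set has vanishing probability. Next, $qJ\varrho_k\to0$ and translation is continuous in $L^1$, so the law of each $w+iJu$ is within $o(1)$ of the law of $w$ in total variation. By \eqref{eq:good}, the second condition also fails with vanishing probability. Both estimates are uniform in $|u|\le\varrho_k$.

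Suppose that \eqref{eq:two} holds. Let $\Pi$ be the polynomial of degree below $q$ with $\Pi(j)=h(w+ju)$ for $j=0,\dots,q-1$. Summing the $q$-th differences $q$ times gives $|h(w+ju)-\Pi(j)|\le1$ for $0\le j\le qJ$. The polynomial $t\mapsto\Pi(Jt)$ is thus bounded by $2/\alpha_k+1$ at $t=0,\dots,q-1$. By Lagrange interpolation, its derivative on $[0,1]$ is at most $C/\alpha_k$. Therefore
\[
|h(w+u)-h(w)|=|\Pi(1)-\Pi(0)|\le\frac{C}{\alpha_kJ}\le C\alpha_k^2,
\]
which proves (a).

(b) Restrict $\psi_k$ to a bounded neighborhood of the support and extend it by zero. Let $\varphi_k$ be its convolution with a fixed smooth probability density on the unit ball, rescaled to radius $\varrho_k$. The first two properties are immediate. By Assumption~\ref{as:kernel}, $\|\varphi_k\|\le C\varrho_k^{-s}$. Hence, by \eqref{eq:grad} and \eqref{eq:good},
\[
\big|\E[e_x(\tilde f)\cdot\varphi_k]\big|\le C\|g_k\|\sqrt{t_k}\,(\log k)^{1/4}+C\lambda_k\to0.\qquad\square
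\]

\subsection{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}
\textit{Proof}. Let $R=F_{\tilde\nu_x}(\tilde f)$ be the rank of the output. Given $x$, it is uniform on $[0,1]$. We compare it with
\[
R_k(w)=\E_{z'}\,\Phi\Big(\frac{f_k(x,z)-f_k(x,z')}{\alpha_k}\Big).
\]
This sequence varies slowly, by Lemma~\ref{lem:slow}(a) applied to the shifts $u=(u_x,u_z)$ and $(u_x,0)$. For large $k$, $R_k(w)$ is the value at $f_k(w)$ of the function $F_{\tilde\nu_x}*\gamma_{\alpha_k^2-\tau_k/2}$. That function is $1/\alpha_k$-Lipschitz, and its $L^2$ distance from $F_{\tilde\nu_x}$ is at most $\alpha_k\|\tilde\nu_x\|_2$. Since $\tilde f$ has density $\tilde\nu_x$ and $f_k$ is not collapsed, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:rank}
\E|R-R_k(w)|\le\alpha_kS_k(f_k)+\frac{\sqrt{\tau_k}}{\alpha_k}\le\alpha_k\big(\alpha_k^{-1/2}+6\big)+\frac{\sqrt{\tau_k}}{\alpha_k}\to0 .
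\end{equation}

Let $Q_x$ and $\tilde Q_x$ be the quantile functions of $P_x$ and $\tilde p_x$, and define
\[
V_x(a,r)=\int_{\tilde Q_x(r)}^a\big(F_{\tilde p_x}(t)-r\big)\,dt .
\]
This function is convex in $a$, and $0\le V_x(a,r)\le|a-\tilde Q_x(r)|$. Also $\partial_aV_x(\tilde f,R)=e_x(\tilde f)$. Integrate $|F_{\tilde p_x}(t)-r|$ over the region between the graphs of $F_{\tilde p_x}$ and $F_{\tilde\nu_x}$. Integrating first in $r$ gives $\frac12\|e_x\|_2^2$, and integrating first in $t$ gives $\E[V_x(\tilde f,R)\mid x]$. Hence $\cE_k(f_k)=\E V_x(\tilde f,R)$.

Fix $\epsilon>0$. Since $\E|y|<\infty$, there is a bounded Lipschitz function $Q(x,r)$ with $\E\int_0^1|Q(x,r)-Q_x(r)|\,dr\le\epsilon$. Also $\int_0^1|Q_x-\tilde Q_x|\le\sqrt{\alpha_k+\tau_k}$, because the left side is the Wasserstein distance between $P_x$ and $\tilde p_x$. By convexity,
\begin{align*}
\cE_k(f_k)&\le\E V_x(Q(x,R),R)+\E\big[e_x(\tilde f)\,(\tilde f-Q(x,R))\big]\\
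&\le\epsilon+\E\big[e_x(\tilde f)\,h_k(w)\big]+\E\big[e_x(\tilde f)\,\psi_k(w)\big]+o(1),
\end{align*}
where $\psi_k(w)=f_1(w)-Q(x,R_k(w))$. In the second line we used $|e_x|\le1$ and \eqref{eq:rank}.

The term with $h_k$ equals $\langle g_k,h_k\rangle$, which tends to zero by Lemma~\ref{lem:good}. The sequence $\psi_k$ varies slowly, so the term with $\psi_k$ tends to zero by Lemma~\ref{lem:slow}(b) and $|e_x|\le1$. Since $\epsilon$ is arbitrary, $L_k(f_k)=\cE_k(f_k)\to0$ along the subsequence. The full sequence $L_k(f_k)$ converges, so its limit is zero. By \eqref{eq:scalarE}, the quantity in the theorem differs from $2\cE_k(f_k)$ by $O(\sqrt{\alpha_k})$. $\square$

\subsection{Proof of Theorem~\ref{thm:vector}}\label{app:vector}
In higher dimensions, the following property of the Coulomb kernel takes the place of convexity. Let $\Theta(a)=|a|^2/(1+|a|)$, which is $1$-Lipschitz.

\begin{lemma}\label{lem:coulomb}
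For all $M,\epsilon>0$ there is $\epsilon'>0$ with the following property. Let $\nu,p$ be probability densities on $\T^d$ with $L^2$ norms at most $M$, and let $e=\nabla G*(\nu-p)$. If $\int\Theta(e)\,\nu\le\epsilon'$, then $\|e\|_2\le\epsilon$.
\end{lemma}
\textit{Proof}. Otherwise there are such triples $(\nu_n,p_n,e_n)$ with $\int\Theta(e_n)\nu_n\to0$ and $\|e_n\|_2>\epsilon$. Pass to weak $L^2$ limits $\nu$ and $p$, which are probability densities. Convolution with $\nabla G$ maps $L^2$ boundedly into $H^1$, so $e_n\to e=\nabla G*(\nu-p)$ strongly in $L^2$. Hence $\int\Theta(e)\nu=0$, and $e=0$ almost everywhere on $\{\nu>0\}$. The gradient of an $H^1$ function vanishes almost everywhere on its zero set \cite[Theorem~6.19]{lieb}. Thus $p-\nu=\operatorname{div}e=0$ almost everywhere on $\{\nu>0\}$. Both densities have mass one, so $p=\nu$ and $e=0$. This contradicts $\|e\|_2\ge\epsilon$. $\square$

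\textit{Proof of the theorem}. Since $f_k$ is not collapsed, $\E\|\tilde\nu_x\|_2^2$ and $\E\|\tilde\nu_x-\tilde p_x\|_2^2$ are bounded. Fix $\theta>0$. For large $k$, let
\[
e_x^\theta=\nabla G_\theta*(\nu_x-p_x)=e_x*\gamma_{\theta-\tau_k/2},\qquad v_k(w)=e^\theta_x(f_k(w)).
\]
Here we set $p_x=1$ outside the support of $\mu$. The field $e_x^\theta$ is bounded and Lipschitz, with a constant $C_\theta$ that does not depend on $k$ or $x$. Plancherel's theorem and the bound $1-e^{-t}\le\sqrt t$ give
\begin{equation}\label{eq:theta}
\|e_x-e^\theta_x\|_2\le\sqrt\theta\,\|\tilde\nu_x-\tilde p_x\|_2 .
\end{equation}
Since $\tilde f$ has density $\tilde\nu_x$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:field}
\E|e_x(\tilde f)-v_k(w)|\le C\sqrt\theta+C_\theta\sqrt{d\tau_k}=C\sqrt\theta+o(1),
\end{equation}
where $C$ does not depend on $\theta$.

For a shift $u=(u_x,u_z)$, the difference $|v_k(w+u)-v_k(w)|$ is at most a constant depending on $\theta$ times
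\[
\min\big(1,|f_k(w+u)-f_k(w)|\big)+\E_{z'}\min\big(1,|f_k(x+u_x,z')-f_k(x,z')|\big)+\|p_{x+u_x}-p_x\|_1 .
\]
Lemma~\ref{lem:slow}(a) controls the first two terms. The third is bounded, and it tends to zero in Lebesgue measure on bounded sets of $x$ as $u_x\to0$, by the continuity of translation in $L^1$. Its expectation also tends to zero, because $\mu$ has a density. Hence $\psi_k=v_k/(1+|v_k|)$ varies slowly. With $\varphi_k$ from Lemma~\ref{lem:slow}(b), the bound \eqref{eq:field} gives
\[
\E\Theta(v_k)=\E[v_k\cdot\varphi_k]+o(1)\le\E[e_x(\tilde f)\cdot\varphi_k]+C\sqrt\theta+o(1)=C\sqrt\theta+o(1).
\]
Using \eqref{eq:field} once more and letting $\theta\to0$, we obtain $\E\int\Theta(e_x)\,\tilde\nu_x\to0$.

By Lemma~\ref{lem:coulomb} and Markov's inequality, $\|e_x\|_2\to0$ in $\mu$-probability. Since $\|e_x^\theta\|_2\le\min(\|e_x\|_2,C_\theta)$, we have $\E\|e_x^\theta\|_2^2\to0$ for each $\theta$. With \eqref{eq:theta}, this gives $\E\|e_x\|_2^2\to0$. The penalty term also vanishes, by \eqref{eq:good}. Thus $L_k(f_k)\to0$ along the subsequence, and hence along the full sequence.

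Finally, $\operatorname{div}e_x=\tilde p_x-\tilde\nu_x$, so Kantorovich duality gives $\mathcal W_1(\tilde\nu_x,\tilde p_x)\le\|e_x\|_1\le\|e_x\|_2$. For every $k$, therefore,
\[
\E\,\mathcal W_1(\nu_x^{f_k},P_x)\le\sqrt{2L_k(f_k)}+2\sqrt{d\tau_k},
\]
and the right side tends to zero. $\square$

\subsection{Proof of Corollary~\ref{cor:finite}}
\textit{Proof}. We first recall the standard linearization argument (see, for example, \cite{allenzhu}). Fix an input, an output coordinate and a constant $M$. We claim that the gradient of this output with respect to the weights changes by $o(1)$, uniformly over weight perturbations of Euclidean norm at most $M$. All orders in this proof hold in probability as $m\to\infty$.

The gradient with respect to $W_l$ is $b^l(o^{l-1})^\top$, where $o^0=\hat w$ and $b^l=\partial f/\partial a^l$. We have $b^l=\sqrt{2/m}\,D^lc^l$, where $c^l=W_{l+1}^\top b^{l+1}$ and $D^l$ is the diagonal matrix of active units. At initialization, the matrices have operator norm $O(\sqrt m)$, $|o^l|\to|\hat w|\ge1$, and $|b^l|=O(1)$. By forward induction, the perturbation changes $a^l$ by $O(1)$ and $o^l$ by $O(m^{-1/2})$. The entries of $a^l$ are conditionally independent Gaussians with variance of order one, so only $o(m)$ of them can change sign.

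The vector $b^{l+1}$ depends on $W_{l+1}$ only through $W_{l+1}o^l$. Conditionally, the component of $c^l$ orthogonal to $o^l$ is therefore the projection of a Gaussian vector with covariance $|b^{l+1}|^2I$. Its component along $o^l$ has size $|f|/|o^l|=O(1)$, by homogeneity. It follows that the restriction of $c^l$ to any set of $o(m)$ coordinates has norm $o(\sqrt m)$, uniformly over such sets. By backward induction, each $b^l$ changes by $o(1)$. This proves the claim.

Now fix $k$. Condition on the samples used in the first $k-1$ steps, on a test input $x$, and on $n$ test noise vectors. Only finitely many inputs are involved, and the derivatives of the losses are bounded and Lipschitz. By the claim and induction on the steps, the weights move by $O(1)$, and the outputs at these inputs follow \eqref{eq:sgd} up to $o(1)$. The $n$ test outputs of $f_{k,m}$ thus converge in law to those of $f_k$, started from the limiting Gaussian process $f_1$. This process satisfies $\EE|f_1(w)-f_1(w')|^2\le d|w-w'|^2$, so it has H\"older paths by Kolmogorov's criterion.

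The distance from the empirical measure of the $n$ test outputs to $P_x$ is a bounded continuous function of these outputs. The expected distance from this empirical measure to the predictive distribution tends to zero as $n\to\infty$, uniformly over all distributions. On the line this is the Dvoretzky--Kiefer--Wolfowitz inequality, and on the torus it follows from a finite partition into small cubes. Therefore
\[
\lim_{m\to\infty}\EE\,\E_x\operatorname{dist}(\nu_x^{f_{k,m}},P_x)=\EE\,\E_x\operatorname{dist}(\nu_x^{f_k},P_x).
\]
The cube of the L\'evy distance is at most $\int(F_\nu-F_P)^2$. The right side thus tends to zero as $k\to\infty$, by Proposition~\ref{prop:relu}, Theorem~\ref{thm:scalar} or \ref{thm:vector} applied conditionally on $f_1$, and dominated convergence. $\square$

\end{document}
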